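# Federated Cascaded Momentum: How Many Rounds Does a Buffer Save?

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth strongly convex problems, FedAvg stores one vector per worker and attains a linear speedup on $M$ workers with $\tilde O(M)$ rounds of synchronization. FedAc stores two vectors and needs $\tilde O(M^{1/3})$ rounds. We determine how this sequence continues. Among methods that run a fixed linear recursion on $p$ vectors and synchronize by averaging them, the optimal number of rounds is $\tilde\Theta(M^{1/(2p-1)})$. With a Lipschitz Hessian and $T$ steps per worker, it is $\tilde\Theta(1+(M/T)^{1/(4p-2)})$. The upper bounds come from passing the gradient through moving averages connected in series. The lower bounds hold for every output rule. With logarithmically many vectors, the same scheme attains the min-max rate for convex optimization with intermittent communication, up to logarithms and in every regime.

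## 1 Introduction

Consider $M$ workers that minimize a convex function $F$. Each computes $T$ stochastic gradients, and they may communicate $R$ times. When $F$ is $\mu$-strongly convex and the gradient variance is $\sigma^2$, we say that a method has *linear speedup* if its error is $\tilde O(\sigma^2/(\mu MT))$. The goal is to achieve this with small $R$.

A simple recipe is to give each worker a copy of a sequential optimizer and to average the optimizer states from time to time. For SGD this yields FedAvg (McMahan et al., 2017), for which $\tilde O(M)$ rounds suffice. For accelerated SGD it yields FedAc (Yuan and Ma, 2020), for which $\tilde O(M^{1/3})$ rounds suffice.

The gain is credited to acceleration. Yet it persists when the condition number $\kappa$ is constant, where acceleration has nothing to offer a single worker. This suggests that it comes from the second state vector, or *buffer*. We therefore ask: **how many rounds are needed with $p$ buffers?**

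We answer this for *stationary* methods, which repeat one linear update at every step, as FedAc and constant-step FedAvg do.

- **Each buffer lowers the exponent.** Our method, Federated Cascaded Momentum (FedCas), needs $\tilde O(M^{1/5})$ rounds with three buffers, $\tilde O(M^{1/7})$ with four, and $\tilde O(M^{1/(2p-1)})$ with $p$ (Theorem 3.1).
- **Every one of these exponents is optimal** (Theorem 3.2). In particular, no stable two-buffer method improves on the exponents of FedAc, under either assumption of Yuan and Ma.
- **The hierarchy ends at the min-max rate.** With logarithmically many buffers, FedCas matches the lower bound for all algorithms on smooth convex objectives, up to logarithms (Theorem 3.4).

**Table 1: Rounds required for linear speedup.** Logarithms are hidden. The Assumption 2 column and the last row also hide the dependence on $\kappa$ and the other problem constants. Entries below 1 should be read as 1.

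| Method | Buffers | Assumption 1 | Assumption 2 | Reference |
|---|---|---|---|---|
| FedAvg | 1 | $\kappa M$ | $(M/T)^{1/2}$ | Khaled et al. (2020); Yuan and Ma (2020) |
| FedAc | 2 | $\min\{\sqrt{\kappa M},\kappa^{2/3}M^{1/3}\}$ | $(M/T)^{1/6}$ | Yuan and Ma (2020) |
| FedCas-II | $p$ | $\kappa(M/\kappa)^{1/(2p-1)}$ | $(M/T)^{1/(4p-2)}$ | **Theorem 3.1** |
| FedCas-I | $p+1$ | $\sqrt\kappa(\sqrt\kappa M)^{1/(2p-1)}$ | $(M/T)^{1/(4p-2)}$ | **Theorem 3.1** |
| FedCas-I | $O(\log \kappa M)$ | $\sqrt\kappa$ | $1$ | **Theorem 3.1** |
| Lower bound | $p$ | $M^{1/(2p-1)}$ | $(M/T)^{1/(4p-2)}$ | **Theorem 3.2** |

FedAc weakens its acceleration as the synchronization interval grows, because Nesterov's method can be exponentially sensitive to its initial point. On strongly convex problems, **FedCas does not need to know the synchronization interval**. A single tuning is valid for all intervals and for time-varying gossip, and its error never exceeds the single-worker bound.

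### 1.1 Related work

Upper bounds for FedAvg were proved by Stich (2019), Khaled et al. (2020) and Woodworth et al. (2020). The last of these papers and Glasgow et al. (2022) give lower bounds specific to FedAvg, based on the bias of its iterates. Our algorithm builds on FedAc, and we follow Yuan and Ma in separating convergence from the discrepancy between workers. Their instability result was extended by Attia and Koren (2021).

Woodworth et al. (2021) determined the min-max rate over all algorithms, up to logarithms. It is attained by choosing between minibatch accelerated SGD and a single worker. They ask for a method that moves between these regimes without a hard switch, and name FedAc or something similar as a candidate. Theorem 3.4 supplies one.

Minibatch accelerated SGD already has linear speedup with $\tilde O(\sqrt\kappa)$ rounds, and we do not improve on that count. It escapes our lower bound because it applies a different update at the end of each round. The same is true of methods with a server optimizer (Khaled et al., 2025).

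Several momentum buffers are combined in parallel in AggMo (Lucas et al., 2019) and, with local updates, in MT-DAO (Iacob et al., 2025). The latter paper also surveys uses of nested moving averages. Dahan and Levy (2024) use slowly moving query points to reduce drift between workers. We know of no earlier result that determines the number of rounds as a function of the number of buffers, or that goes below $M^{1/3}$ with a stationary method.

Our model of stationary methods follows Lessard et al. (2016) and Arjevani et al. (2016). The convergence proof combines a virtual iterate (Mania et al., 2017) with a multiplier inequality in the style of Zames and Falb (1968). The lower bound combines Le Cam's two-point method with a discrete form of Turán's lemma on exponential sums (see Nazarov, 1993).

## 2 Preliminaries

### 2.1 Assumptions

A query at $y\in\mathbb R^d$ returns $\nabla F(y)+\xi$. Given the past, the noises $\xi$ of the workers are independent and have mean zero. The function $F$ has a minimizer $w^*$ within distance $D$ of the initial point $w_0$.

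**Assumption 1.** $F$ is $\mu$-strongly convex, $\nabla F$ is $L$-Lipschitz, and $\mathbb E|\xi|^2\le\sigma^2$ at every query point.

**Assumption 2.** Assumption 1 holds, $\nabla^2F$ is $Q$-Lipschitz, and $\mathbb E|\xi|^4\le\sigma^4$ at every query point.

We take $\sigma>0$ throughout, and $\mu>0$ except in Theorem 3.4.

### 2.2 Notation and stationary methods

We write $|\cdot|$ for the Euclidean norm, $F^*=F(w^*)$ and $\kappa=L/\mu$. A bar denotes the average over workers.

After step $t$, the workers mix their states by a deterministic doubly stochastic matrix $W_t$. Let $J$ be the $M\times M$ matrix with all entries $1/M$. A schedule with *$R$ rounds* splits the $T$ steps into $R$ consecutive blocks. It has $W_t=J$ at the last step of each block and $W_t=I$ otherwise.

**Definition 2.1.** A *stationary method with $p$ buffers* is given by $A\in\mathbb R^{p\times p}$ and $b,c\in\mathbb R^p$, which act on the buffer index of a state $s\in(\mathbb R^d)^p$. All workers start from the same state. At step $t$, worker $m$ queries $y_t^m=c^\top s_t^m$, receives $g_t^m$, and moves to
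$$s_{t+1}^m=\sum_{m'}(W_t)_{mm'}\big(As_t^{m'}+bg_t^{m'}\big).$$
The output may be any function of all the queries and answers. The method is *stable* if the sequence $c^\top(A+\lambda bc^\top)^jb$, $j\ge0$, is bounded for each $\lambda\in[\mu,L]$.

The coefficients and the initial state may depend on $\mu,L,Q,\sigma,D,M,T,w_0$ and the schedule. Stability only asks that, for one worker on a quadratic, the effect of a single gradient error stay bounded. A running average that is used only for the output does not count as a buffer.

## 3 Main results

### 3.1 Main algorithm: Federated Cascaded Momentum (FedCas)

Fix $p\ge2$ and let $q=p-2$. FedCas passes each gradient through $q$ moving averages in series and feeds the result to the two sequences of FedAc.

> **Algorithm 1: FedCas$(p,\delta,\eta,\gamma,\tau)$.**
> Every worker starts with $w_0^{\rm ag}=w_0$ and $u_0^{(1)}=\dots=u_0^{(q)}=0$. For $t=0,\dots,T-1$, every worker does the following (we omit the worker index).
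>
> 1. Query at $y_t=(w_t^{\rm ag}+\delta w_t)/(1+\delta)$, and set $u_t^{(0)}=g_t$.
> 2. For $j=1,\dots,q$, set $u_{t+1}^{(j)}=(1-\frac q\tau)u_t^{(j)}+\frac q\tau u_t^{(j-1)}$.
> 3. Set $w_{t+1}^{\rm ag}=y_t-\eta u_t^{(q)}$ and $w_{t+1}=(1-\delta)w_t+\delta y_t-\gamma u_t^{(q)}$.
> 4. Mix the $p$ new vectors across workers by $W_t$.
>
> With $\rho=(1+\delta/4)^{-1}$, output $\hat w=\rho^Tw_0+(1-\rho)\sum_{t=0}^{T-1}\rho^{T-1-t}\bar y_t$.

**Hyperparameter choice.** We always take $\gamma=\delta/\mu$, and use one of two settings:
$$\text{FedCas-I:}\quad \tau=\frac1{200\,\delta\sqrt\kappa},\quad \eta=100\,\delta\gamma\tau;\qquad\qquad \text{FedCas-II:}\quad \tau=\frac1{400\,\delta\kappa},\quad \eta=0.$$
The remaining parameter $\delta$ must be small enough that $\tau\ge p$. FedCas-II has the optimal exponent of $M$. FedCas-I spends one buffer to improve the dependence on $\kappa$.

### 3.2 Theorems for strongly convex objectives

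#### 3.2.1 Convergence of FedCas

Let $\ell=\log(e+L^2D^2MT/\sigma^2)$.

**Theorem 3.1 (Simplified version of Theorem A.1).** *Run FedCas with $\delta=5\ell/T$ for $R$ rounds of equal length. For FedCas-I assume $T\ge1000p\ell\sqrt\kappa$, and for FedCas-II assume $T\ge2000p\ell\kappa$. Define*
$$\Xi=\sqrt\kappa\Big(\frac{3000\,\ell\sqrt\kappa}{R}\Big)^{2p-3}\ \text{ for FedCas-I},\qquad \Xi=\frac1\kappa\Big(\frac{5500\,\ell\kappa}{R}\Big)^{2p-1}\ \text{ for FedCas-II}.$$

*(a) Under Assumption 1,*
$$\mathbb EF(\hat w)-F^*\le\frac{4220\,\ell\sigma^2}{\mu T}\Big(\frac1M+\min\{1,\Xi\}\Big).$$

*(b) Under Assumption 2, if $\Xi\le1$, then*
$$\mathbb EF(\hat w)-F^*\le\frac{4220\,\ell\sigma^2}{\mu MT}+\frac{125\,\ell^2Q^2\sigma^4\,\Xi^2}{\mu L^4T^2}.$$

**Remark.** For $p=2$, FedCas-II has the same overheads as FedAc-II, namely $\tilde O(L^2\sigma^2/(\mu^3TR^3))$ and $\tilde O(Q^2\sigma^4/(\mu^5T^2R^6))$. Each further buffer gains two powers of $R$ in (a) and four in (b). The FedCas entries of Table 1 follow by solving $\Xi\le1/M$ in (a), and $\Xi\le\min\{1,L^2\sqrt T/(Q\sigma\sqrt M)\}$ in (b).

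#### 3.2.2 A matching lower bound

Let $M_*=M$ under Assumption 1, and $M_*=\min\{M,\;Q\sigma\sqrt M/(\mu^2\sqrt T)\}$ under Assumption 2 with $Q>0$.

**Theorem 3.2.** *Let $p\ge1$, $L\ge3\mu$, $S\ge1$ and $D\ge54000\,S^{3/2}\sigma/(\mu\sqrt{M_*T})$. Consider a stable stationary method with $p$ buffers and $R$ rounds of arbitrary lengths. Suppose that its expected error is at most $S\sigma^2/(\mu MT)$ on every one-dimensional instance satisfying the chosen assumption. Then*
$$R\ \ge\ c_0\,S^{-4}\min\big\{T/p,\ M_*^{1/(2p-1)}\big\},$$
*where $c_0>0$ is a universal constant.*

Take $S$ polylogarithmic. The condition on $D$ then holds once $MT$ is large. Combining the two theorems, and using the FedAvg bounds of Table 1 for $p=1$, gives the answer to our question.

**Corollary 3.3.** *Fix $p\ge1$ and positive $\mu,L,\sigma,D,Q$ with $L\ge3\mu$. The least number of rounds with which a stable stationary method with $p$ buffers attains linear speedup is*
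$$\tilde\Theta\big(M^{1/(2p-1)}\big)\ \text{ under Assumption 1},\qquad \tilde\Theta\big(1+(M/T)^{1/(4p-2)}\big)\ \text{ under Assumption 2},$$
*provided that $T$ exceeds this number by a sufficiently large factor polylogarithmic in $MT$.*

The stability of FedCas, which the corollary uses, is checked in Appendix A.1.

### 3.3 Convergence for general convex objectives

As in Yuan and Ma (2020), we treat $\mu=0$ by regularization.

**Theorem 3.4.** *Let Assumption 1 hold with $\mu=0$, and let $p=\lceil\log(MT)\rceil+2$. Apply FedCas-I to $F+\frac\lambda2|\cdot-w_0|^2$ for $R$ rounds of equal length, with $\lambda$ as in Appendix B. If $\lambda>L$, return $w_0$ instead. Then*
$$\mathbb EF(\hat w)-F^*\le\tilde O\Big(\frac{LD^2}{T^2}+\min\Big\{\frac{\sigma D}{\sqrt{MT}},LD^2\Big\}+\min\Big\{\frac{LD^2}{R^2},\frac{\sigma D}{\sqrt T}\Big\}\Big).$$

**Remark.** Woodworth et al. (2021, Theorem 1) prove that, for $M\ge2$ and in sufficiently high dimension, every algorithm with $R$ rounds has worst-case error at least a constant times this expression with $R^2$ replaced by $R^2\log^2M$. Theorem 3.4 is therefore optimal up to logarithms. The guarantee of FedAc has $LD^2/(TR)$ as its first term.

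## 4 Proof sketch

This section is informal. Complete proofs are in the appendices.

### 4.1 Proof sketch of Theorem 3.1

**Step 1: the cascade keeps the workers together.** Take $\kappa$ constant. A gradient must pass through $p$ accumulations before it moves the query point. After $j$ steps its effect is about $(j/T)^{p-1}/(\mu T)$. Summing squares over a round of length $T/R$ shows that the workers have variance about $\sigma^2/(\mu^2TR^{2p-1})$ around their mean. This is below the statistical accuracy $\sigma^2/(\mu^2MT)$ when $R^{2p-1}\ge M$.

**Step 2: the cascade does not spoil convergence.** It delays gradients by about $\tau$ steps, which feeds oscillations. In FedCas-II the friction of the momentum absorbs them, provided $\tau\lesssim1/(\delta\kappa)$. In FedCas-I the step $\eta$ adds damping, which allows $\tau\approx1/(\delta\sqrt\kappa)$. The difficulty is that this damping is itself delayed. We control it by comparing each query with a geometric average of earlier queries.

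**Step 3: use the convergence bound twice.** Step 2 needs only convexity and smoothness, so it holds under arbitrary mixing. Applied to the mean of the workers and combined with Step 1, it gives linear speedup. Applied to the workers themselves, it gives the single-worker rate however far apart they drift. This second use is why no tradeoff between acceleration and stability is needed in part (a).

### 4.2 Proof sketch of Theorem 3.2

The minimizer of a quadratic can be moved by changing the function only on a short interval around it. A method with linear speedup must therefore place a sizable fraction of its queries in that interval. To get there, it must respond to gradients with total gain about $1/\mu$ over $T$ steps. This response obeys a recurrence of order $p$, so it cannot start more slowly than a polynomial of degree $p-1$. The noise within a round then spreads the queries at least as much as in Step 1.

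## 5 Conclusions

The exponents $1$ and $1/3$ of FedAvg and FedAc begin the sequence $1/(2p-1)$, and each term is optimal for its number of buffers. With logarithmically many buffers, a fixed recursion with plain averaging is min-max optimal up to logarithms.

We have not determined the optimal dependence on $\kappa$ for fixed $p$. The lower bound does not cover nonlinear or time-varying updates. Our constants are large, and we make no claim about empirical performance.

# Appendices

Appendix A proves Theorem 3.1, Appendix B proves Theorem 3.4, and Appendix C proves Theorem 3.2. Appendix D contains two helper lemmas.

## A Analysis of FedCas

### A.1 Main theorem and lemmas: complete version of Theorem 3.1

Let $\|\cdot\|_\infty$ denote the maximum absolute row sum of a matrix. Call $(W_t)$ *$K$-mixing* if $\|W_{t+K-1}\cdots W_t-J\|_\infty\le2^{-p}$ for every $t$. A schedule whose rounds have length at most $K$ is $K$-mixing, because each such product equals $J$.

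**Theorem A.1.** *Run FedCas with any $\delta>0$ such that $\tau\ge p$, and let $(W_t)$ be $K$-mixing. Define*
$$\Xi=\sqrt\kappa\,(600\sqrt\kappa\,\delta K)^{2p-3}\ \text{ for FedCas-I},\qquad \Xi=\kappa^{-1}(1100\,\kappa\delta K)^{2p-1}\ \text{ for FedCas-II}.$$
*Under Assumption 1, for every $T$,*
$$\mathbb EF(\hat w)-F^*\le20\kappa LD^2e^{-\delta T/5}+\frac{840\,\delta\sigma^2}{\mu M}+\frac{840\,\delta\sigma^2}{\mu}\min\{1,\Xi\}.$$
*Under Assumption 2, if $\Xi\le1$, the last term can be replaced by $5Q^2\delta^2\sigma^4\Xi^2/(\mu L^4)$.*

Theorem 3.1 is the case $\delta=5\ell/T$ and $K=T/R$, in which the first term is at most $20\sigma^2/(\mu MT)$.

The proof rests on two lemmas. Let $\mathcal F_t$ be generated by all oracle answers before step $t$.

**Lemma A.2 (Perturbed iterate analysis).** *Run either version of FedCas with $\tau\ge p$, any number $M$ of workers and any doubly stochastic $W_t$. Suppose that it receives $g_t^m=\nabla F(y_t^m)+\beta_t^m+\xi_t^m$, where $\beta_t^m$ is $\mathcal F_t$-measurable, $\mathbb E|\beta_t^m|^2\le\beta_0^2$, $\mathbb E[\xi_t^m\mid\mathcal F_t]=0$ and $\mathbb E|\xi_t^m|^2\le\sigma_0^2$. Define*
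$$\mathcal E=\rho^T(F(w_0)-F^*)+(1-\rho)\sum_{t=0}^{T-1}\frac{\rho^{T-1-t}}M\sum_m\mathbb E[F(y_t^m)-F^*].$$
*Then*
$$\mathcal E\le\frac{20}\mu\big(\rho^TL^2D^2+\beta_0^2\big)+840\gamma\sigma_0^2 .$$

**Lemma A.3 (Discrepancy bound).** *In the setting of Theorem A.1, suppose $\Xi\le1$ and put $\nu=\delta\sigma^2\Xi/L^2$. Then $\mathbb E|y_t^m-\bar y_t|^2\le\nu$ for all $t,m$. Under Assumption 2, also $\mathbb E|y_t^m-\bar y_t|^4\le\nu^2$.*

*Proof of Theorem A.1.* We have $\rho^T\le e^{-\delta T/5}$. In both applications of Lemma A.2 below, convexity gives $\mathbb EF(\hat w)-F^*\le\mathcal E$.

If $\Xi>1$, apply the lemma to the $M$ workers with $\beta_0=0$ and $\sigma_0=\sigma$.

Suppose now that $\Xi\le1$. Mixing preserves averages, so the averaged states follow Algorithm 1 with one worker and input $\bar g_t$. This input has $\sigma_0^2=\sigma^2/M$ and bias
$$\beta_t=\frac1M\sum_m\nabla F(y_t^m)-\nabla F(\bar y_t).$$
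Smoothness and Lemma A.3 give $\mathbb E|\beta_t|^2\le L^2\nu$. Under Assumption 2, expand each gradient around $\bar y_t$. The linear terms sum to zero, so $|\beta_t|\le\frac Q{2M}\sum_m|y_t^m-\bar y_t|^2$ and $\mathbb E|\beta_t|^2\le Q^2\nu^2/4$. Lemma A.2 now gives both claims. ∎

**FedCas is stable.** Take one worker, $F(x)=\lambda x^2/2$ with $\lambda\in[\mu,L]$, $w_0=0$ and standard Gaussian noise. Then
$$\mathbb Ey_{T-1}^2=\sum_{j=0}^{T-2}\big(c^\top(A+\lambda bc^\top)^jb\big)^2.$$
Since $(1-\rho)\mathbb EF(y_{T-1})\le\mathcal E$, Lemma A.2 bounds this sum uniformly in $T$ for fixed $\delta$.

### A.2 Perturbed iterate analysis: proof of Lemma A.2

Translate so that $w^*=0$ and $F^*=0$. Both parameter choices satisfy
$$\tau\ge2,\qquad\delta\tau\le\tfrac1{200},\qquad0\le\eta\le100\delta\gamma\tau\le\tfrac\gamma2,\qquad\eta L\tau\le\tfrac1{400}.\tag{1}$$

#### A.2.1 An operator form of the algorithm

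Extend the run to $t<0$ by freezing the initial state and setting $g_t^m=0$ and $W_t=I$. The recursion then holds for all integers $t<T$. Write $f_t^m=\nabla F(y_t^m)$. For $t<0$ put $\beta_t^m=-\nabla F(w_0)$ and $\xi_t^m=0$, so that $g=f+\beta+\xi$ at all times.

For a scalar process $\varphi$ and vector processes $x,x'$, define
$$\mathcal A[\varphi]=(1-\rho)\sum_{t=-\infty}^{T-1}\frac{\rho^{T-1-t}}M\sum_m\mathbb E\varphi_t^m,\qquad\langle x,x'\rangle=\mathcal A[x\cdot x'],\qquad\|x\|^2=\langle x,x\rangle.$$
The processes of the algorithm have finite norm, since they are constant for $t<0$ and square integrable at each step. Moreover,
$$\mathcal E=\mathcal A[F(y)],\qquad\|\beta\|^2\le\rho^TL^2D^2+\beta_0^2 .\tag{2}$$

Let $(Vx)_t=W_{t-1}x_{t-1}$ and $r=1/\rho=1+\delta/4$. Double stochasticity gives $\mathcal A[V\varphi]\le r\mathcal A[\varphi]$ for $\varphi\ge0$. With Jensen's inequality this gives $\|Vx\|^2\le r\|x\|^2$.

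For a power series $H(z)=\sum_jH_jz^j$, put $[H]=\sum_j|H_j|r^j$ and write $Hx$ for $H(V)x$. The norm $[\cdot]$ is submultiplicative, and
$$\|Hx\|\le[H]\,\|x\|,\qquad\|H\xi\|^2\le\sigma_0^2\sum_jH_j^2 .\tag{3}$$
The second bound holds because $(V^j\xi)_t^m$ is a deterministic convex combination of noises from step $t-j$, and noises from different steps are orthogonal.

We use the series
$$\Phi=\Big(\frac{qz/\tau}{1-(1-q/\tau)z}\Big)^q,\qquad\Gamma=\frac{1/\tau}{1-(1-1/\tau)z},\qquad N=1-(1-\delta)z,$$
with $\Phi=1$ if $q=0$, together with
$$\Psi=z\Phi,\qquad B=z\Gamma,\qquad P=\Gamma\Psi.$$
All of them except $N$ are probability generating functions. By (1), every denominator here is invertible in the norm $[\cdot]$, and so are $N$ and $N+\delta$. Direct calculation gives $1-B=\tau(1-z)\Gamma$.

Step 2 of the algorithm gives $u^{(q)}=\Phi g$. Steps 1 and 3 then read
$$(1-V)y=-\delta(y-w)-\eta\Psi g,\qquad Nw=\delta Vy-\gamma\Psi g.\tag{4}$$
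The second equation implies $N(y-w)=(1-V)y+\gamma\Psi g$. Substituting the first, we get
$$y-w=\frac{(\gamma-\eta)\Psi}{N+\delta}\,g.\tag{5}$$

Define the virtual iterate $v=N^{-1}V(\delta y-\gamma g)$, which is driven by the unfiltered gradients. Each $v_t^m$ is $\mathcal F_t$-measurable, and $w-v=\gamma N^{-1}V(1-\Phi)g$. Apply $\Gamma$ to the first equation of (4) and add $\delta(y-v)$ to both sides. This gives the key identity
$$\delta(y-v)+\tfrac1\tau(1-B)y+\eta Pg=\delta(1-\Gamma)(y-w)+\delta(w-v)=Ug,\tag{6}$$
where, by (5),
$$U=\delta(\gamma-\eta)\frac{(1-\Gamma)\Psi}{N+\delta}+\delta\gamma\frac{z(1-\Phi)}N .$$

#### A.2.2 Bounds on the series

**Claim A.4.** *We have*
$$[P]\le2,\quad\sum_jP_j^2\le\frac1\tau,\quad[U]\le24\delta\gamma\tau,\quad\sum_jU_j^2\le288\delta^2\gamma^2\tau,\quad B(r)-1\le\tfrac3{10}\delta\tau.$$
*In addition, $\|(1-P)x\|\le11\|(1-B)x\|$ for every $x$.*

*Proof.* Let $\epsilon=\delta\tau/4\le1/800$. At $z=r$, each of $z$, $\Gamma$ and $\Phi$ is at most $(1-\epsilon)^{-1}$. For $\Phi$ with $q\ge1$, this follows from $\Phi(r)=(1-\tau(1-\rho)/q)^{-q}$ and Bernoulli's inequality. Hence $[z],[\Psi],[P]\le1+4\epsilon\le2$. Also $B(r)-1=\epsilon\Gamma(r)\le\frac3{10}\delta\tau$.

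The coefficients of $\Gamma$ are at most $1/\tau$, and therefore so are those of $P$. They sum to one, so $\sum_jP_j^2\le1/\tau$.

For a probability generating function $H$, the series $H^\sharp=(1-H)/(1-z)$ has tail probabilities as its coefficients. These lie in $[0,1]$, and $[H^\sharp]=(H(r)-1)/(r-1)$. Thus $[\Gamma^\sharp],[\Phi^\sharp]\le2\tau$ and $[P^\sharp]\le4\tau$. Since $N(r)=\delta(3+\delta)/4$, we also have
$$\Big[\frac{1-z}N\Big]=\Big[1-\frac{\delta z}N\Big]\le3,\qquad\Big[\frac{1-z}{N+\delta}\Big]=\Big[1-\frac{\delta(1+z)}{N+\delta}\Big]\le3.$$
It follows that $U=\Gamma^\sharp H_1+\Phi^\sharp H_2$ for two series with $[H_1],[H_2]\le6\delta\gamma$. Therefore $[U]\le24\delta\gamma\tau$ and $\max_j|U_j|\le12\delta\gamma$. The product of these bounds controls $\sum_jU_j^2$.

Finally, $1/(\tau\Gamma)=(1-z)+z/\tau$, so
$$1-P=\big((1-P)+zP^\sharp/\tau\big)(1-B).$$
The first factor has norm at most $3+8=11$. ∎

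#### A.2.3 Pairing the identity with the gradient

We take the inner product of (6) with $f$ and bound each term. Put $X=\|(1-B)f\|$.

**The virtual iterate.** Let $\tilde v=(1-\delta)v+\delta y$, so that $v=V(\tilde v-\gamma g)$. Since $\langle\xi,\tilde v\rangle=0$,
$$\rho\|v\|^2\le\|\tilde v\|^2-2\gamma\langle f+\beta,\tilde v\rangle+\gamma^2\|g\|^2.$$
Multiply by $(1-\delta)/(2\gamma)$. Use $(1-\delta)\|v\|^2\ge\|\tilde v\|^2-\delta\|y\|^2$, which is Jensen's inequality, together with $1-\delta/4\le\rho\le1$ and $\delta=\gamma\mu$. The result is
$$(1-\delta)\langle f,\tilde v\rangle\le\frac\mu2\|y\|^2+\frac\gamma2\|g\|^2+\|\beta\|\|\tilde v\|-\frac{3\mu}8\|\tilde v\|^2\le\frac\mu2\|y\|^2+\frac\gamma2\|g\|^2+\frac{2\|\beta\|^2}{3\mu}.$$
Strong convexity gives $\langle f,y\rangle\ge\mathcal E+\frac\mu2\|y\|^2$ and $\mathcal E\ge\frac\mu2\|y\|^2$. Hence
$$(1-\delta)\langle f,y\rangle\ge(1-2\delta)\mathcal E+\frac\mu2\|y\|^2.$$
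Subtract the last two displays, and use $y-\tilde v=(1-\delta)(y-v)$ and $\delta\le1/10$:
$$\delta\langle f,y-v\rangle\ge\tfrac45\delta\mathcal E-\delta\gamma\|g\|^2-\gamma\|\beta\|^2.\tag{7}$$

**Earlier queries.** A convex $L$-smooth function satisfies
$$\nabla F(x)\cdot(x-x')\ge F(x)-F(x')+\tfrac1{2L}|\nabla F(x)-\nabla F(x')|^2.$$
The point $(By)_t^m$ is a convex combination of earlier queries. Take $x=y_t^m$, average over $x'$ with the weights of this combination, and apply Jensen's inequality to the last term. Then apply $\mathcal A$, noting that $\mathcal A[BF(y)]\le B(r)\mathcal E$. By Claim A.4,
$$\tfrac1\tau\langle f,(1-B)y\rangle\ge-\tfrac3{10}\delta\mathcal E+\frac{X^2}{2L\tau}.\tag{8}$$

**Damping.** Write $Pg=f-(1-P)f+P\beta+P\xi$. By (3), Claim A.4 and Young's inequality,
$$\eta\langle f,Pg\rangle\ge\eta\|f\|^2-\eta\|f\|\Big(11X+2\|\beta\|+\frac{\sigma_0}{\sqrt\tau}\Big)\ge\frac\eta2\|f\|^2-182\eta X^2-6\eta\|\beta\|^2-\frac{2\eta\sigma_0^2}\tau.\tag{9}$$

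**The remainder.** In the same way, $\|Ug\|\le24\delta\gamma\tau(\|f\|+\|\beta\|)+17\delta\gamma\sqrt\tau\,\sigma_0$. Also $\|g\|^2\le2\|f\|^2+2\|\beta\|^2+\sigma_0^2$. Therefore
$$\langle f,Ug\rangle+\delta\gamma\|g\|^2\le47\delta\gamma\tau\|f\|^2+14\delta\gamma\tau\|\beta\|^2+10\delta\gamma\sigma_0^2.\tag{10}$$

**Conclusion.** Add (7), (8) and (9), and use (6) and (10). By (1) we have $182\eta\le1/(2L\tau)$, so the terms in $X^2$ can be dropped. Using (1) again for the remaining coefficients,
$$\frac\delta2\mathcal E+\frac\eta2\|f\|^2\le47\delta\gamma\tau\|f\|^2+5\gamma\|\beta\|^2+210\delta\gamma\sigma_0^2.$$
For FedCas-I, the term $\frac\eta2\|f\|^2=50\delta\gamma\tau\|f\|^2$ absorbs the first term on the right. For FedCas-II, smoothness gives
$$\frac\delta4\mathcal E\ge\frac\delta{8L}\|f\|^2=50\delta\gamma\tau\|f\|^2,$$
which absorbs it as well. In both cases $\frac\delta4\mathcal E\le5\gamma\|\beta\|^2+210\delta\gamma\sigma_0^2$. Together with (2), this proves Lemma A.2. ∎

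### A.3 Discrepancy bound: proof of Lemma A.3

**Response to one gradient.** The processes $y-w_0$ and $g$ vanish for $t<0$. By (4) and (5), $y=w_0-\sum_{j\ge1}h_jV^jg$, where the sum is finite at each time and
$$\sum_jh_jz^j=\frac{\Psi}{1-z}\Big(\eta+\frac{\delta(\gamma-\eta)}{N+\delta}\Big).$$
Coefficientwise, $1/(N+\delta)$ is dominated by $1/(1-z)$, and $\Phi$ is dominated by $(qz/\tau)^q/(1-z)^q$. With $0^0=1$ and $q^q/q!\le e^q$, we get
$$0\le h_j\le\Big(\frac q\tau\Big)^q\Big(\eta\binom{j-1}q+\delta\gamma\binom j{q+1}\Big)\le(\eta+\delta\gamma j)\Big(\frac{ej}\tau\Big)^q.$$

Put $x=eK/\tau$, $\bar h=(\eta+\delta\gamma K)x^q$ and $G=LK\bar h$. Let $\Pi_{t,j}=W_{t-1}\cdots W_{t-j}$ and $i=\lfloor j/K\rfloor$. Then
$$h_j\le\bar h(i+1)^{q+1}\le\bar h\,2^{i(p-1)}.$$
For doubly stochastic matrices, $\Pi\Pi'-J=(\Pi-J)(\Pi'-J)$. Hence $K$-mixing gives $\|\Pi_{t,j}-J\|_\infty\le2\cdot2^{-ip}$. The numbers $d_j=h_j\|\Pi_{t,j}-J\|_\infty$ are therefore at most $2\bar h\,2^{-i}$, and
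$$\sum_jd_j\le4K\bar h,\qquad\sum_jd_j^2\le\tfrac{16}3K\bar h^2.$$

**Closing the loop.** The rows of $\Pi_{t,j}-J$ sum to zero, so
$$y_t^m-\bar y_t=-\sum_{j=1}^th_j\sum_{m'}(\Pi_{t,j}-J)_{mm'}\big(\nabla F(y_{t-j}^{m'})-\nabla F(\bar y_{t-j})+\xi_{t-j}^{m'}\big).$$
Let $k=2$, or $k=4$ under Assumption 2. Let $\Delta=\max_{0\le t<T,\,m}\|y_t^m-\bar y_t\|_{L^k}$, which is finite. The gradient terms have total $L^k$ norm at most $4G\Delta$. The noise terms are martingale differences with $L^k$ norms at most $d_j\sigma$. By Lemma D.1,
$$\Delta\le4G\Delta+\big(\tfrac{64}3K\bar h^2\sigma^2\big)^{1/2}.$$
If $G\le1/8$, this gives $L^2\Delta^2\le86\sigma^2G^2/K$. It remains to check that $G\le1/8$ and $86G^2/K\le\delta\Xi$.

**FedCas-I.** Here $x=200e\sqrt\kappa\,\delta K$ and $\sqrt\kappa\,x^{2q+1}\le\Xi\le1$. Thus $x\le1$ and $K\le\tau$. It follows that
$$G\le101\,\delta^2\kappa\tau Kx^q\le x^{q+1}/1000.$$
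Since $1/K=200e\sqrt\kappa\,\delta/x$, we get $86G^2/K\le\delta\sqrt\kappa\,x^{2q+1}\le\delta\Xi$.

**FedCas-II.** Here $x=400e\kappa\delta K$ and $x^{2q+3}\le\kappa\Xi\le\kappa$. Thus $x^{q+2}\le\kappa$, and
$$G=\kappa\delta^2K^2x^q=\frac{x^{q+2}}{(400e)^2\kappa}\le\frac18.$$
Moreover,
$$\frac{86G^2}K=\frac{86\delta}\kappa(\kappa\delta K)^3x^{2q}\le\frac\delta\kappa x^{2q+3}\le\delta\Xi.\qquad∎$$

## B General convex objectives: proof of Theorem 3.4

Let $\ell=\log(e+4L^2D^2MT/\sigma^2)$ and $C=2\cdot10^8$, and set
$$\lambda=\max\Big\{\frac{Cp^2\ell^2L}{T^2},\ \frac{\sigma\sqrt\ell}{D\sqrt{MT}},\ \min\Big\{\frac{C\ell^2L}{R^2},\frac{\sigma\sqrt\ell}{D\sqrt T}\Big\}\Big\}.$$
It suffices to show that the error is $O(\min\{\lambda,L\}D^2)$. If $\lambda>L$, this follows from $F(w_0)-F^*\le LD^2/2$.

Let $\lambda\le L$. The function $F_\lambda=F+\frac\lambda2|\cdot-w_0|^2$ is $\lambda$-strongly convex and $2L$-smooth. Comparing its minimum with $F_\lambda(w^*)$ shows that its minimizer lies within $D$ of $w_0$, and that
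$$F(\hat w)-F^*\le F_\lambda(\hat w)-\min F_\lambda+\lambda D^2/2.$$
With $\kappa=2L/\lambda$ we have $\sqrt\kappa\le T/(10^4p\ell)$. Theorem 3.1(a) therefore applies to $F_\lambda$ with $\delta=5\ell/T$.

If $\lambda\ge C\ell^2L/R^2$, then $3000\ell\sqrt\kappa/R\le1/e$. Hence $\Xi\le Te^{-(2p-3)}\le1/M$, and the error on $F_\lambda$ is $O(\ell\sigma^2/(\lambda MT))=O(\lambda D^2)$.

Otherwise $\lambda\ge\sigma\sqrt\ell/(D\sqrt T)$, and the error on $F_\lambda$ is $O(\ell\sigma^2/(\lambda T))=O(\lambda D^2)$. ∎

## C Lower bound: proof of Theorem 3.2

Take $w_0=0$ and independent Gaussian noise of variance $\sigma^2/2$, which satisfies both moment assumptions. Set
$$a=\frac{15\sqrt S\,\sigma}{\sqrt{MT}},\qquad\omega=\frac{30\sqrt S\,\sigma}{\mu\sqrt{M_*T}},\qquad\alpha=\frac1{450S}.$$
Then $2a/\omega\le\mu$ and $4\omega/D\le\alpha$. Under Assumption 2, also $8a/\omega^2\le Q$.

Let $\psi(u)=(1-u^2)^2$ for $|u|\le1$, and $\psi(u)=0$ otherwise. Then $|\psi'|\le2$ and $\psi'$ is 8-Lipschitz. For $|\theta|\le D/2$, define two objectives by
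$$F_\theta'(x)=2\mu(x-\theta),\qquad\tilde F_\theta'(x)=2\mu(x-\theta)-a\,\psi\Big(\frac{x-\theta}\omega\Big).$$
Their second derivatives lie in $[\mu,3\mu]$ and are $8a/\omega^2$-Lipschitz. The minimizer $\tilde\theta$ of $\tilde F_\theta$ satisfies
$$\frac a{3\mu}\le|\tilde\theta-\theta|\le\frac a\mu\le\frac D2.$$
Both objectives are therefore admissible. Let $\mathbb P_\theta$ be the law of the run on $F_\theta$, and let
$$\phi(\theta)=\frac1{MT}\sum_{t,m}\mathbb P_\theta\big(|y_t^m-\theta|\le\omega\big)$$
be the expected fraction of queries near the minimizer.

**Step 1: $\phi(\theta)>\alpha$ for every $\theta$.** The two oracles differ only within $\omega$ of $\theta$, where their means differ by at most $a$. By the chain rule, the Kullback–Leibler divergence from the run on $F_\theta$ to the run on $\tilde F_\theta$ is at most
$$\frac{a^2}{\sigma^2}MT\phi(\theta)=225S\phi(\theta).$$
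If $\phi(\theta)\le\alpha$, Pinsker's inequality bounds their total variation distance by $1/2$.

At every point, the suboptimalities for $F_\theta$ and $\tilde F_\theta$ sum to at least $\mu|\theta-\tilde\theta|^2/4\ge a^2/(36\mu)$. Integrating against the minimum of the two laws, the two expected errors sum to at least $a^2/(72\mu)$. This exceeds $2S\sigma^2/(\mu MT)$ and contradicts the hypothesis.

**Step 2: the total response is large.** Put $A'=A+2\mu bc^\top$ and $n_j=c^\top(A')^{j-1}b$. On $F_\theta$ the recursion is linear. With $V$ as in Appendix A.2,
$$y_t^m=c^\top(A')^ts_0-2\mu\theta\sum_{j=1}^tn_j+\sum_{j=1}^tn_j(V^j\xi)_t^m.\tag{11}$$
Suppose that $\sum_{j\le T}|n_j|\le1/(4\mu)$. For fixed noise, $y_t^m-\theta$ is then affine in $\theta$, with slope at least $1/2$ in absolute value. Averaging over uniform $\theta\in[-D/2,D/2]$, the mean of $\phi(\theta)$ is at most $4\omega/D\le\alpha$. This contradicts Step 1. Hence
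$$\sum_{j\le T}|n_j|>\frac1{4\mu}.$$

**Step 3: the queries spread out.** The sequence $(n_j)$ is bounded by stability. It satisfies a monic recurrence of order $p$ by the Cayley–Hamilton theorem. Let $k\le T$ be a positive multiple of $p$. Lemma D.2, Step 2 and Cauchy–Schwarz give
$$\sum_{j\le k}n_j^2\ge\frac1{4\mu^2k}\Big(\frac k{4eT}\Big)^{2p}.$$
If step $t$ comes at least $k$ steps after the start of its round, then $(V^j\xi)_t^m=\xi_{t-j}^m$ for $1\le j\le k$. By (11), $y_t^m$ is then Gaussian with variance at least
$$v_k=\frac{\sigma^2}{32e\mu^2T}\Big(\frac k{4eT}\Big)^{2p-1}.$$
At most $Rk$ steps are not of this kind. Bounding the Gaussian density by its maximum, we obtain
$$\alpha<\phi(\theta)\le\frac{Rk}T+\frac\omega{\sqrt{v_k}}.\tag{12}$$

**Step 4: choosing $k$.** If $R>\alpha T/(2p)$, the theorem holds. Otherwise let $k$ be the largest multiple of $p$ not exceeding $\alpha T/(2R)$, so that $k\ge\alpha T/(4R)$. Then (12) gives
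$$v_k<\frac{4\omega^2}{\alpha^2}=\frac{8\sigma^2}{\alpha^3\mu^2M_*T},\qquad\text{and hence}\qquad\Big(\frac\alpha{16eR}\Big)^{2p-1}<\frac{256e}{\alpha^3M_*}.$$
Since $2p-1\ge1$, we conclude that $R\ge\alpha^4M_*^{1/(2p-1)}/(4096e^2)$. ∎

## D Helper lemmas

**Lemma D.1.** *If $X_1,\dots,X_n$ are martingale differences in $\mathbb R^d$ and $k\in\{2,4\}$, then $\|\sum_jX_j\|_{L^k}^2\le4\sum_j\|X_j\|_{L^k}^2$.*

*Proof.* For $k=2$ the terms are orthogonal. For $k=4$, let $Y$ be a partial sum and $X$ the next term. Expand $|Y+X|^4$, and use $\mathbb E[|Y|^2\,Y\cdot X]=0$ and $4|Y||X|^3\le2|Y|^2|X|^2+2|X|^4$. This gives
$$\mathbb E|Y+X|^4\le\mathbb E|Y|^4+8\,\mathbb E|Y|^2|X|^2+3\,\mathbb E|X|^4\le\big(\|Y\|_{L^4}^2+4\|X\|_{L^4}^2\big)^2.$$
The claim follows by induction. ∎

**Lemma D.2 (A discrete Turán inequality).** *Let $(n_j)_{j\ge1}$ be a bounded sequence that satisfies a monic linear recurrence of order $p$ with constant coefficients. If $k\le T$ is a positive multiple of $p$, then*
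$$\sum_{j\le T}|n_j|\le\frac12\Big(\frac{4eT}k\Big)^p\sum_{j\le k}|n_j|.$$

*Proof.* Let $Z$ be the forward shift, so that $\prod_{i=1}^p(Z-\zeta_i)\,n=0$ for some complex numbers $\zeta_i$. Suppose $|\zeta_1|>1$. Then $\prod_{i\ge2}(Z-\zeta_i)\,n$ is a bounded geometric sequence with ratio $\zeta_1$. It must vanish, so $\zeta_1$ can be replaced by $0$. We may therefore assume that all $|\zeta_i|\le1$.

Let $l=k/p$ and $\chi_\nu(z)=\prod_{i=1}^\nu(z-\zeta_i^l)$. Then $\chi_p(Z^l)\,n=0$. Newton's interpolation formula gives, for every integer $i\ge0$,
$$z^i\equiv\sum_{\nu=0}^{p-1}c_{i\nu}\,\chi_\nu(z)\pmod{\chi_p}.$$
Here $c_{i\nu}$ is the sum of all monomials of degree $i-\nu$ in $\zeta_1^l,\dots,\zeta_{\nu+1}^l$, so $|c_{i\nu}|\le\binom i\nu$. Each coefficient of $\chi_\nu$ has modulus at most $2^\nu$. Substituting $z=Z^l$, we obtain
$$|n_{j+il}|\le2^{p-1}\sum_{\nu=0}^{p-1}\binom i\nu\cdot\sum_{i'=0}^{p-1}|n_{j+i'l}|.$$
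Sum over $1\le j\le l$ and $0\le i<I$, where $I=\lceil T/l\rceil$. Since $p\le I\le2T/l$,
$$\sum_{i<I}\sum_{\nu<p}\binom i\nu=\sum_{\nu=1}^p\binom I\nu\le\Big(\frac{eI}p\Big)^p\le\Big(\frac{2eT}k\Big)^p,$$
which proves the lemma. ∎
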